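# Gradual Classical Logic With and Without Synchronisation: Normalisation and Exact Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arisaka's gradual classical logic has a connective that relates an object to its attributes, and it evaluates a formula by reducing it to an expanded form. It has a synchronised and an unsynchronised semantics. For the first, validity was placed in EXPTIME; I show that it is coNP-complete. For the second, normalisation and decidability were asserted, with no complexity bound. I show that the normalisation theorem is false. Reading the rules so that every formula has an expansion, I prove that all reductions terminate and that two side conditions restore normalisation. The main result is that validity in the unsynchronised logic, so read, is TOWER-complete. The lower bound uses only formulas on which all reduction orders agree, so it does not depend on the repair.

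## 1. Introduction

I determine the cost of reasoning in gradual classical logic [1, 2]. In this logic $\mathsf{Hat}\gtrdot\mathsf{Green}$ says that there is a hat and that, in the domain of discourse of its attributes, there is green. Arisaka [2] gives two semantics. In the *synchronised* one, the value of an attribute depends only on its depth. In the *unsynchronised* one, it depends on the objects that bear it.

For each semantics, the principal theorem of [2] says that the order of reduction does not affect the value of a formula. Decidability is then derived, with an EXPTIME bound in the first case and no bound in the second. I know of no later work on these questions; the sequel [3] treats predicates and anaphora. An example shows that the second semantics needs another look.

*Episode.* A customer asks for a hat or a shirt, green and with a brooch. One assistant hears a single request and finds nothing that meets it. Another hears two requests, and returns with a plain green hat and a white shirt with a brooch.

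The unsynchronised rules permit both readings, and this refutes Theorem 4 and Corollary 2 of [2]. The defect can be repaired. However, no choice of reduction order gives a logic that is decidable in elementary time: validity is TOWER-complete without synchronisation, against coNP-complete with it. The repair and the TOWER bounds use three conventions, stated in Section 3.1, which ensure that every formula has an expansion.

### 1.1. Structure of this work

- The features of compound objects on which the lower bound rests (Section 2).
- Definitions, termination, the counterexample and the repair (Section 3).
- The complexity theorems and their upper bounds (Section 4).
- The TOWER lower bound (Section 5).
- Connections to other work (Section 6).

## 2. Logical particulars of compound objects

### 2.1. Disjunction and nesting

Without synchronisation, $\mathsf{Hat}\vee\mathsf{Shirt}$ names three objects that may bear attributes: the hat, the shirt, and the two together. The expression $(\mathsf{Hat}\vee\mathsf{Shirt})\gtrdot\mathsf{Green}$ is therefore a disjunction of three cases, and it names seven objects in turn. Nesting to the left thus iterates the power set.

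### 2.2. Double negation

To compute with these objects we must compare them, and the language has neither variables nor equality. Double negation provides a means. The formula $\neg\neg(\mathsf{Hat}\gtrdot\mathsf{Green})$ reduces to
$$\mathsf{Hat}\wedge(\mathsf{Hat}^c\vee(\mathsf{Hat}\gtrdot\mathsf{Green})).$$
It names the green hat together with what the green hat presupposes, namely the hat. This exposes the parts of an object to further constraints.

## 3. Mathematical mappings: rules and semantics

We assume the following throughout.

- Formulas are built from literals $a$, with complements $a^c$, by $\neg,\wedge,\vee,\gtrdot$. The connective $\gtrdot$ binds weakest and associates to the right.
- A *chain* $H\gtrdot T$ has *head* $H$ and *tail* $T$. The *depth* of a formula is its maximal nesting of $\gtrdot$.
- ACI stands for associativity, commutativity and idempotence.
- $\mathrm{tow}(0)=1$ and $\mathrm{tow}(n+1)=2^{\mathrm{tow}(n)}$. TOWER is the class of problems decidable in time $\mathrm{tow}(p(n))$ for some elementary $p$. Hardness for it is under elementary many-one reductions [12].

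### 3.1. The two semantics

Both logics have these rules, which may be applied to any subformula.

- (N1) $\neg a\mapsto a^c$.
- (N2) $\neg(F\wedge F')\mapsto\neg F\vee\neg F'$.
- (N3) $\neg(F\vee F')\mapsto\neg F\wedge\neg F'$.
- (R4) $H\gtrdot(T\wedge T')\mapsto(H\gtrdot T)\wedge(H\gtrdot T')$.
- (R5) $H\gtrdot(T\vee T')\mapsto(H\gtrdot T)\vee(H\gtrdot T')$.

**The synchronised logic** counts $\top$ and $\bot$ as complementary literals, and adds four rules.

- (N4) $\neg(a\gtrdot T)\mapsto a^c\vee(a\gtrdot\neg T)$.
- (R1) $(F\gtrdot F')\gtrdot T\mapsto(F\gtrdot T)\wedge((F\gtrdot F')\vee(F\gtrdot F'\gtrdot T))$.
- (R2) $(F\wedge F')\gtrdot T\mapsto(F\gtrdot T)\wedge(F'\gtrdot T)$.
- (R3) $(F\vee F')\gtrdot T\mapsto(F\gtrdot T)\vee(F'\gtrdot T)$.

A formula is *expanded* if it is an $\wedge,\vee$-combination of formulas $a_0\gtrdot\dots\gtrdot a_k$ with $k\ge0$. A frame amounts to a sequence $v_0,v_1,\dots$ of classical valuations. It makes $a_0\gtrdot\dots\gtrdot a_k$ true iff $v_j(a_j)=1$ for every $j\le k$.

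**The unsynchronised logic** has no $\top$ or $\bot$. Its *unit graph chains* $G$ and their conjunctions $C$ are given by
$$G::=a\mid C\gtrdot G,\qquad C::=G\mid C\wedge C.$$
A formula is *expanded* if it is an $\wedge,\vee$-combination of unit graph chains. The additional rules are as follows, with any bracketing and order of the iterated connectives.

- (N4′) $\neg(C\gtrdot T)\mapsto\neg G_1\vee\dots\vee\neg G_r\vee(C\gtrdot\neg T)$, where $C=G_1\wedge\dots\wedge G_r$.
- (R3′) $(C_1\vee\dots\vee C_r)\gtrdot T\mapsto\bigvee_{\emptyset\ne J\subseteq\{1,\dots,r\}}\big((\bigwedge_{j\in J}C_j)\gtrdot T\big)$, where $r\ge2$.
- (Dist) In a chain, distribute $\wedge$ over $\vee$ at a position reached from the root of its head through $\wedge$ and $\vee$ only.

I have read [2] liberally in three places. Heads of unit graph chains are arbitrary conjunctions $C$ at every position, the disjuncts in (R3′) may be conjunctions, and (Dist) may act below the root of a head. On the literal text, even $((a\wedge b)\vee c)\gtrdot d$ would have no expansion.

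In either logic, an *expansion* of $F$ is an expanded formula to which $F$ reduces. The rest of this section concerns the unsynchronised logic. A chain is *closed* if its head has the form $C$, and *open* otherwise. The head of a closed chain contains no redex and no open chain.

As in [2], a conjunction is identified with the set of its conjuncts. The semantics can then be written as follows.

**Definition 1 (Facts/objects/paths).** Inductively, a *fact* is a pair $(u,a)$ of a path and a literal, an *object* is a non-empty finite set of facts, and a *path* is a finite sequence of objects. The empty path is $\epsilon$, and we write $a$ for $(\epsilon,a)$. Prefixing is defined by $v\cdot(u,a)=(vu,a)$. A conjunction $C$ denotes the object $\hat C$ consisting of the facts denoted by its conjuncts. If $G$ denotes $g$, then $C\gtrdot G$ denotes $\hat C\cdot g$.

**Definition 2 (Frames/truth).** A *frame* assigns a value $\mathsf I(w,a)\in\{0,1\}$ to every path and literal, with $\mathsf I(w,a^c)=1-\mathsf I(w,a)$.

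- A literal $a$ is true at $w$ iff $\mathsf I(w,a)=1$.
- An object is true at $w$ iff all its facts are.
- A fact $S\cdot g$ is true at $w$ iff $S$ is true at $w$ and $g$ is true at $wS$.

Expanded formulas are evaluated at $\epsilon$, with classical $\wedge$ and $\vee$. One that is true in every frame is *valid*.

A path $S_1\dots S_r$ is *live* at $w$ if each $S_j$ is true at $wS_1\dots S_{j-1}$. Thus $(u,a)$ is true at $w$ iff $u$ is live at $w$ and $\mathsf I(wu,a)=1$.

For a set $L$ of literals, an *$L$-fact* is a fact $(u,a)$ with $a\in L$. A fact, object or path is *over* $L$ if all literals occurring anywhere inside it lie in $L$. *Height* is defined by
$$h(\epsilon)=0,\quad h(Su)=1+\max(h(S),h(u)),\quad h(u,a)=h(u),\quad h(S)=\max_{g\in S}h(g).$$
The *closure* of a fact or object adds its presuppositions:
$${\downarrow}a=\{a\},\qquad{\downarrow}(S\cdot g)={\downarrow}S\cup S\cdot{\downarrow}g,\qquad{\downarrow}S=\bigcup_{g\in S}{\downarrow}g.\tag{1}$$
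By induction, closure is idempotent and preserves truth and height.

For union-closed families of objects, put
$$\mathcal X\otimes\mathcal Y=\{X\cup Y:X\in\mathcal X,\ Y\in\mathcal Y\},\qquad\mathcal X\oplus\mathcal Y=\mathcal X\cup\mathcal Y\cup(\mathcal X\otimes\mathcal Y).$$
Both operations yield union-closed families and satisfy ACI, and $\otimes$ distributes over $\oplus$. The empty family is the unit of $\oplus$. Prefixing and closure, applied to each member of a family, commute with both operations.

### 3.2. Study on the reductions

We have three objectives:

1. to bound all reduction sequences;
2. to refute and repair normalisation;
3. to find a class of formulas that needs no repair.

The *restricted rules* are the rules above with two side conditions: (R4) applies only to closed chains, and (N4′) applies only when $T$ is a unit graph chain.

#### 3.2.1. Every reduction terminates

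**Theorem 1 (Termination).** *If $F$ has length $n$, then every reduction sequence from $F$, and every formula in it, has length at most $\mathrm{tow}(O(n))$. A formula to which no restricted rule applies is expanded.*

*Proof.* Give each literal weight 4. If $F$ and $F'$ have weights $x$ and $y$, use the following weights.

| $F\vee F'$ | $F\wedge F'$ | $\neg F$ | closed $F\gtrdot F'$ | open $F\gtrdot F'$ |
|---|---|---|---|---|
| $x+y+1$ | $xy$ | $2^x$ | $x^y$ | $(4^x)^y$ |

All weights are at least 4, and a formula of length $n$ has weight between $n$ and $\mathrm{tow}(O(n))$. A step that lowers the weight of a subformula lowers that of the whole, because it cannot turn an enclosing closed chain into an open one. It remains to check the rules.

- (N1)–(N3): $16>4$, $\ 2^{xy}>2^x+2^y+1$, and $2^{x+y+1}>2^x2^y$.
- (R4), (R5): $c^{yz}>c^yc^z$ and $c^{y+z+1}>c^y+c^z+1$ for $c\ge4$.
- (Dist): $x(y+z+1)>xy+xz+1$.
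- (N4′): let the head and tail have weights $x$ and $y$. The reduct has weight at most $2^x+1+x^{2^y}\le3\cdot2^{x^y/8}<2^{x^y}$.
- (R3′): with the same notation, each new head has weight below $2^x$. So the reduct has weight below $2^r2^{xy}\le4^{xy}$.

For the second claim, take a minimal subformula that is not expanded. It is $\neg E$ or $E\gtrdot E'$ with $E,E'$ expanded. In the first case a restricted negation rule applies. In the second, (Dist) or (R3′) applies if the chain is open, and (R4) or (R5) applies if it is closed. ∎

#### 3.2.2. Normalisation fails, and can be restored

Call a formula *unambiguous* if, in every frame, all its expansions have the same value. Corollary 2 of [2] asserts that every formula is unambiguous.

**Proposition 1 (Counterexample).** *If $a,b,c,d$ are distinct and pairwise non-complementary, then $(a\vee b)\gtrdot(c\wedge d)$ is not unambiguous.*

*Proof.* Let $C$ range over $a$, $b$ and $a\wedge b$. Applying (R3′) first, or (R4) first, gives respectively
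$$\bigvee_C\big((C\gtrdot c)\wedge(C\gtrdot d)\big)\qquad\text{and}\qquad\Big(\bigvee_C(C\gtrdot c)\Big)\wedge\Big(\bigvee_C(C\gtrdot d)\Big).$$
Make $a,b$ true at $\epsilon$, make $c$ true only at the path $\{a\}$, and make $d$ true only at the path $\{b\}$. The first expansion is false and the second is true. ∎

This counterexample uses none of the three liberal readings.

**Theorem 2 (Normalisation).** *Under the restricted rules every formula has an expansion, which is unique up to ACI of $\wedge$ and $\vee$. Under the resulting valuation, $\neg,\wedge,\vee$ obey the classical truth tables.*

*Proof.* Existence follows from Theorem 1. For uniqueness, consider the algebra of $\wedge,\vee$-terms over facts, modulo ACI. For such a term $E$, obtain a family $\mathrm{ob}(E)$ by reading a fact $g$ as $\{\{g\}\}$, $\wedge$ as $\otimes$, and $\vee$ as $\oplus$. Let $S\cdot E$ prefix every fact of $E$ by $S$. Interpret $\neg$ by the operation $\sim$ that obeys the De Morgan laws and
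$${\sim}a=a^c,\qquad{\sim}(S\cdot g)=\Big(\bigvee_{g'\in S}{\sim}g'\Big)\vee S\cdot{\sim}g.$$
Interpret $E\gtrdot E'$ as $\bigvee_{S\in\mathrm{ob}(E)}S\cdot E'$. These operations respect ACI. So every formula has a value in the algebra, and an expanded formula is its own value.

Each restricted rule preserves this value.

- For (N1)–(N3) and restricted (N4′), this is the definition of $\sim$.
- For restricted (R4), use $\mathrm{ob}(C)=\{\hat C\}$.
- For (R5), use ACI of $\vee$.
- For (R3′), $\mathrm{ob}(C_1\vee\dots\vee C_r)$ consists of the unions of one or more $\hat C_j$.
- (Dist) does not change $\mathrm{ob}$ of the head.

Uniqueness follows. Finally, $S\cdot E$ is true at $w$ iff $S$ is true at $w$ and $E$ is true at $wS$. By induction, ${\sim}E$ is therefore true exactly where $E$ is false. ∎

#### 3.2.3. Tame formulas need no side conditions

**Definition 3 (Verifiers/falsifiers).** Fix a frame. For each path $w$, define families $|F|^+_w$ and $|F|^-_w$ as follows.

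- $|a|^+_w=|a^c|^-_w$ is $\{\{a\}\}$ if $\mathsf I(w,a)=1$, and is empty otherwise.
- $|F\wedge F'|^+_w=|F|^+_w\otimes|F'|^+_w$ and $|F\wedge F'|^-_w=|F|^-_w\oplus|F'|^-_w$. For $\vee$, exchange $\otimes$ and $\oplus$.
- $|\neg F|^+_w=|F|^-_w$ and $|\neg F|^-_w={\downarrow}|F|^+_w$.
- $|H\gtrdot T|^+_w=\bigoplus_{S\in|H|^+_w}S\cdot|T|^+_{wS}$.
- $|H\gtrdot T|^-_w$ is $|H|^-_w$ if $|H|^+_w$ is empty, and is $\bigotimes_{S\in|H|^+_w}S\cdot|T|^-_{wS}$ otherwise.

We say that $F$ *holds* at $w$ if $|F|^+_w\ne\emptyset$.

By induction, both families are finite and union-closed, and exactly one of them is non-empty. Their members are true at $w$, and have height at most the depth of $F$. Also, $|C|^+_w$ is $\{\hat C\}$ if $\hat C$ is true at $w$, and is empty otherwise. Hence an expanded formula holds iff it is true. We record that
$$|\neg\neg F|^+_w={\downarrow}|F|^+_w.\tag{2}$$

**Definition 4 (Tameness).** The *disjunctive* formulas are given by $D::=a\mid D\vee D\mid H\gtrdot D$, with $H$ arbitrary. Fix a literal $t$. A chain is *transparent* in a frame if its tail is $t$ and $t$ is true at every path. A formula is *tame* in the frame if every open chain $X$ in it meets two conditions.

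1. The tail of $X$ is disjunctive.
2. If $X$ lies in the head of some non-transparent chain, then an even number of negations stand above $X$ within the smallest head that contains it.

**Lemma 1.** *If $F$ is tame in a frame, then each expansion of $F$ is true in that frame iff $F$ holds at $\epsilon$.*

*Proof.* First, reduction preserves tameness. Every open chain of a reduct descends from an open chain of the original formula. Its tail is the old tail, a reduct of it, or a disjunct of it, since condition 1 excludes (R4) at open chains. Such a tail is again disjunctive. No step moves an open chain into a head, changes the number of negations above it within its smallest head, or alters the tail $t$ of an open chain.

It now suffices to show that one step does not change whether $F$ holds. There are two kinds of step.

*(a) The negation rules, and (R4) or (R5) at a closed chain.* These preserve both families at every path, which suffices by compositionality. For (N1)–(N3) this is immediate. For (R4) and (R5), use idempotence if the head is false, and commutation with prefixing if it is true.

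For (N4′), by the case of (N2) we may compare $\neg(C\gtrdot T)$ with $\neg C\vee(C\gtrdot\neg T)$. If $C$ is false at $w$, both have verifiers $|C|^-_w$ and no falsifiers. If $C$ is true at $w$, put $S=\hat C$. Both then have verifiers $S\cdot|T|^-_{wS}$. Their falsifiers are ${\downarrow}(S\cdot|T|^+_{wS})$ and $\{{\downarrow}S\}\otimes S\cdot{\downarrow}|T|^+_{wS}$, which agree by (1).

*(b) The rules (R3′), (Dist) or (R5) at an open chain $X$.* By the laws of $\otimes$ and $\oplus$, the verifiers of $X$ are preserved at every path.

Suppose $X$ lies in the head of some non-transparent chain, and let $H$ be the smallest head containing $X$. The way from the root of $H$ to $X$ passes through $\wedge$, $\vee$, tails, and an even number of negations. Of these, only negation exchanges the signs $+$ and $-$ in Definition 3. So $H$ keeps its verifiers, and so does the open chain whose head is $H$.

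Repeat this argument with that chain. We end at a chain that keeps its verifiers and lies in heads of transparent chains only. Whether $F$ holds depends only on where this chain holds. Indeed, $\neg,\wedge,\vee$ are classical, a transparent chain holds iff its head does, and $H\gtrdot T$ holds at $w$ iff $T$ holds at $wS$ for some $S\in|H|^+_w$. ∎

## 4. Decidability and complexity

### 4.1. With synchronisation

**Theorem 3.** *Validity in the synchronised logic is coNP-complete.*

*Proof.* Take a separate copy $a_{(j)}$ of each literal for each $j\ge0$, respecting complements and fixing $\top,\bot$. Let $\tau_j$ commute with $\neg,\wedge,\vee$, and put
$$\tau_j(a)=a_{(j)},\qquad\tau_j(H\gtrdot T)=\tau_j(H)\wedge\tau_{j+1}(T).$$
For every $j$, the two sides of each rule have classically equivalent translations. For (R1) this is absorption. For (N4) it is $\neg(p\wedge q)\equiv\neg p\vee(p\wedge\neg q)$. The others follow from complementation, ACI, distributivity and the De Morgan laws.

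So $\tau_0(F)\equiv\tau_0(E)$ for every expansion $E$ of $F$, and an expansion exists by [2, Lemma 3]. The value of $E$ in a frame is that of $\tau_0(E)$ under $a_{(j)}\mapsto v_j(a)$. Thus $F$ is valid iff the polynomial-time computable formula $\tau_0(F)$ is a tautology. Formulas without $\gtrdot$ give hardness. ∎

### 4.2. Without synchronisation

Call $F$ *valid* if its expansion under the restricted rules is valid. Call it *weakly valid* if some expansion is valid, and *strongly valid* if all expansions are.

**Theorem 4 (Main theorem).** *In the unsynchronised logic of Section 3.1, validity, weak validity and strong validity are each decidable in time $\mathrm{tow}(O(n))$, and each is TOWER-complete. Hardness is witnessed by a reduction that produces only unambiguous formulas.*

*Proof of the upper bound.* By Theorem 1, all reduction sequences can be enumerated in time $\mathrm{tow}(O(n))$. The value of an expansion $E$ depends only on the values $\mathsf I(u,a)$ with $(u,a)$ in the closure of one of its facts. Their number is at most the length of $E$, so we can try every assignment within the same bound. ∎

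## 5. Analysis: the lower bound

### 5.1. Typed sets as objects

Let $\mathcal D_0$ be a singleton, and let $\mathcal D_{k+1}$ be the power set of $\mathcal D_k$. A *typed sentence* is built by $\neg,\wedge,\exists$ from atoms $x^k\in z^{k+1}$, where variables of type $k$ range over $\mathcal D_k$. We use one known result.

**Fact** [13, 10, 15; see also 7, 11]. *Truth of typed sentences is TOWER-hard.*

This is usually stated over a base type $\{0,1\}$ with constants. That version embeds in ours, because $\mathcal D_1$ has two elements and both are definable.

Fix a typed sentence $\varphi$. Replace each atom $x\in z$ by
$$\exists y\,(y\in z\wedge\forall s\,(s\in y\leftrightarrow s\in x)),$$
omitting the second conjunct if $x$ has type 0. Now the left variable of every atom is bound by the nearest enclosing quantifier. Let $K\ge1$ bound the types, and let $n\ge2$ bound the quantifier depth.

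Take fresh literals $\Lambda=\{t,e_0,\dots,e_{K-1}\}$. A frame is *full* if these are true at every path. Until Section 5.4, all frames are full. Put
$$\mathsf N_0=t,\qquad\mathsf N_{k+1}=t\wedge(t\vee(\mathsf N_k\gtrdot e_k)).$$
Then $|\mathsf N_k|^+_w=V_k$ for every $w$, where
$$V_0=\{\{t\}\},\qquad V_{k+1}=\big\{\{t\}\cup\{(y,e_k):y\in Y\}:Y\subseteq V_k\big\}.$$
For $y\in V_k$ and $z\in V_{k+1}$, write $y\mathrel{\dot\in}z$ if $(y,e_k)\in z$. The sets $V_k$ with this relation are isomorphic to the sets $\mathcal D_k$ with membership.

Put $\langle H\rangle F=H\gtrdot F\gtrdot t$ and $[H]F=\neg\langle H\rangle\neg F$. These hold at $w$ iff $F$ holds at $wS$ for some, respectively every, $S\in|H|^+_w$. So we can quantify over $V_k$. What remains is to express $\dot\in$.

We need one more abbreviation. For a finite set $\Gamma$ of literals, put
$$\mathsf P^\Gamma_0(D)=D,\qquad\mathsf P^\Gamma_{d+1}(D)=D\vee(\mathsf O^\Gamma_d\gtrdot\mathsf P^\Gamma_d(D)),\qquad\mathsf O^\Gamma_d=\mathsf P^\Gamma_d\big(\textstyle\bigvee\Gamma\big).$$
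A simultaneous induction on $d$, valid in every frame, shows two things. The verifiers of $\mathsf O^\Gamma_d$ at $w$ are all the objects over $\Gamma$ of height at most $d$ that are true at $w$. Moreover,
$$|\mathsf P^\Gamma_d(D)|^+_w=\bigoplus_u u\cdot|D|^+_{wu},\tag{3}$$
where $u$ ranges over the paths over $\Gamma$ of height at most $d$ that are live at $w$.

### 5.2. Tests

For $k<K$, let $\Sigma_k$ consist of fresh literals $i_{k,1},\dots,i_{k,n},q_k,m_k$ and their complements. Put $\Gamma_k=\Lambda\cup\Sigma_k\cup\dots\cup\Sigma_{K-1}$, so that $\Gamma_K=\Lambda$. We want to enforce the following properties, for all $y,y'\in V_k$, $z\in V_{k+1}$, $x\in V_0\cup\dots\cup V_K$ and $1\le r<n$.

- $\mathrm{Code}_k(w)$: $\ i_{k,1}$ is true at $wzy$ iff $y\mathrel{\dot\in}z$.
- $\mathrm{Copy}_k(w)$: $\ i_{k,r+1}$ is true at $wxy$ iff $i_{k,r}$ is true at $wy$.
- $\mathrm{Diff}_k(w)$: $\ q_k$ is true at $wy'y$ iff $y'\ne y$.

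Each mentions the same $y$ twice, whereas a formula can only name sets of such objects. We therefore phrase violations as the existence of an object in which just one $y$ is selected.

**Definition 5 (Regularity/trace).** An object over $\Gamma_k$ is *$k$-regular* if each of its $\Sigma_k$-facts has the form $(uy,a)$, with $u$ over $\Gamma_{k+1}$ and $y\in V_k$. Its *$k$-trace* is the set of these $y$.

**Definition 6 (Tests).** We define the *tests of level $k$* for $k=K-1,\dots,0$ in turn. Each is a triple $(F_1,F_2,L)$, and $d_k$ denotes the greatest depth of a formula in a test of level $k$.

1. *Copy tests.* For $j\le K$, $1\le r<n$ and $(b,b')\in\{(i_{k,r},i^c_{k,r+1}),(i^c_{k,r},i_{k,r+1})\}$:
$$(\mathsf N_k\gtrdot b,\quad\mathsf N_j\gtrdot\mathsf N_k\gtrdot b',\quad\emptyset).$$
2. *Membership tests.* With $\mathsf M(b)=\mathsf N_k\gtrdot(e_k\wedge(\mathsf N_k\gtrdot b))\gtrdot t$:
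$$(\mathsf M(q_k^c),\quad\mathsf N_{k+1}\gtrdot\mathsf N_k\gtrdot i^c_{k,1},\quad\{e_k\}),$$
$$(\mathsf N_{k+1}\gtrdot\mathsf N_k\gtrdot i_{k,1},\quad t\vee\mathsf M(q_k),\quad\{e_k\}).$$
3. *Splitting tests*, if $k<K-1$. For $b\in\{i_{k,1},i^c_{k,1}\}$, take $L=\Sigma_{k+1}$ and
$$F_1=\mathsf O^{\Gamma_{k+1}}_{d_{k+1}}\gtrdot\mathsf N_k\gtrdot m_k,$$
$$F_2=t\vee\mathsf P^{\Gamma_{k+2}}_{d_{k+1}}\Big(\mathsf N_{k+1}\gtrdot\big((\textstyle\bigvee\Sigma_{k+1})\wedge(\mathsf N_k\gtrdot b)\big)\gtrdot t\Big).$$

A *candidate* of a test at $w$ is a union $W_1\cup W_2$, with $W_j\in{\downarrow}|F_j|^+_w$, such that every $L$-fact of $W_1$ lies in $W_2$. The test *passes* at $w$ if the $k$-trace of every candidate has at least two elements.

By (1), every candidate is $k$-regular, equals its own closure, and has height at most $d_k$. The $k$-trace of $W_1$ is never empty. Inspection of the tests gives $K+1\le d_{K-1}\le\dots\le d_0=O(K^2)$.

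**Lemma 2 (Meaning of the tests).** *At level $k$ and at any path $w$, the following hold.*

1. *All copy tests pass iff $\mathrm{Copy}_k(w)$.*
2. *Assuming $\mathrm{Diff}_k(w)$, both membership tests pass iff $\mathrm{Code}_k(w)$.*
3. *The splitting test for $b$ fails iff there are $W\in|\mathsf O^{\Gamma_{k+1}}_{d_{k+1}}|^+_w$ and $y\in V_k$ such that $m_k$ is true at $wWy$, the object ${\downarrow}W$ is $(k+1)$-regular, and $b$ is true at $wuzy$ for every $\Sigma_{k+1}$-fact $(uz,a)$ of ${\downarrow}W$.*

*Proof.* A test fails iff some candidate has a singleton trace $\{y\}$. We describe these candidates.

(1) Here $W_1={\downarrow}(y,b)$, and $W_2$ is the closure of a non-empty set of facts $(xy,b')$ with $x\in V_j$. Such a candidate exists iff $b$ is true at $wy$ and $b'$ is true at some $wxy$.

(2) Consider the closure of a verifier of $\mathsf M(b)$, with trace $\{y\}$. Its $\{e_k\}$-facts are the $(y',e_k)$ for $y'\in Y$, where $Y$ can be any non-empty set of $y'\in V_k$ with $b$ true at $wy'y$. No other such facts arise, since members of $V_k$ do not mention $e_k$. By $\mathrm{Diff}_k(w)$, we have $Y=\{y\}$ if $b=q_k^c$. If $b=q_k$, then $Y$ is any non-empty set avoiding $y$, and the disjunct $t$ supplies the case $Y=\emptyset$.

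The other component of each test gives the closure of a non-empty set of true facts $(zy,i^c_{k,1})$ or $(zy,i_{k,1})$, respectively. Its $\{e_k\}$-facts are those of the objects $z$.

So the first test fails iff $i_{k,1}$ is false at some $wzy$ with $y\mathrel{\dot\in}z$. The second fails iff $i_{k,1}$ is true at some $wzy$ without $y\mathrel{\dot\in}z$.

(3) Here $W_1$ is the closure of a non-empty set of true facts $(Wy,m_k)$. Its $\Sigma_{k+1}$-facts are those of the objects ${\downarrow}W$. By (3), $W_2$ is the closure of a set consisting of possibly $t$ and of true facts
$$(uzX,t),\qquad X=B\cup\{(y,b)\},\quad\emptyset\ne B\subseteq\Sigma_{k+1},$$
where $z\in V_{k+1}$ and $u$ is over $\Gamma_{k+2}$ and of height at most $d_{k+1}$. None of $u,z,y$ mentions a literal of $\Sigma_{k+1}$. So the $\Sigma_{k+1}$-facts of $W_2$ are exactly the $(uz,a)$ with $a\in B$, and $b$ is true at $wuzy$ for each of them. This proves "only if".

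Conversely, given $W$ and $y$, take $W_1={\downarrow}(Wy,m_k)$. Let $W_2$ be the closure of $t$ together with the facts $(uzX,t)$, where $X=\{a,(y,b)\}$ and $(uz,a)$ ranges over the $\Sigma_{k+1}$-facts of ${\downarrow}W$. These paths $u$ are admitted by (3), because ${\downarrow}W$ is true at $w$, is $(k+1)$-regular, and has height at most $d_{k+1}$. Then $W_1\cup W_2$ is a candidate with trace $\{y\}$. ∎

### 5.3. Expressing the tests

Two members of $V_k$ differ iff some $y\in V_{k-1}$ *separates* them, that is, stands in the relation $\dot\in$ to exactly one of them. We require every candidate to mark such a $y$ among its own attributes, using $m_{k-1}$. The splitting tests one level down check that the mark is correct.

For a test $\beta=(F_1,F_2,L)$ of level $k$, put
$$H_\beta=\neg\neg(F_1\wedge F_2),\qquad H'_\beta=\neg\neg F_2\vee\mathsf P^{\Gamma_k}_{d_k}\big(\textstyle\bigvee(\Gamma_k\setminus L)\big).$$

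**Lemma 3.** *The candidates of $\beta$ at $w$ are exactly the members of $|H_\beta|^+_w\cap|H'_\beta|^+_w$.*

*Proof.* A candidate $W_1\cup W_2$ verifies $H_\beta$ by (2). It verifies $H'_\beta$ by (2) and (3), since $W_1\setminus W_2$ has no $L$-fact.

Conversely, let $W$ verify both. From $H_\beta$ we get $W=W_1\cup W_2$ with $W_j\in{\downarrow}|F_j|^+_w$. If $W$ has no $L$-fact, it is a candidate. Otherwise $H'_\beta$ gives a member $W'_2\subseteq W$ of ${\downarrow}|F_2|^+_w$ that contains every $L$-fact of $W$. This family is union-closed, so we may replace $W_2$ by $W_2\cup W'_2$. ∎

Take a fresh literal $\ell_\beta$ for each test. Let $\Phi$ be the conjunction of the following formulas, for all $k<K$ and all tests $\beta$ of level $k$:
$$A_\beta=[H'_\beta]\ell_\beta\ \wedge\ [H_\beta]\big(\ell^c_\beta\vee\langle\mathsf N_{k-1}\rangle m_{k-1}\big),$$
$$B_k=\big(q_k\leftrightarrow\langle\mathsf N_{k-1}\rangle\neg(i_{k-1,1}\leftrightarrow i_{k-1,2})\big).$$
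For $k=0$, omit the last disjunct of $A_\beta$ and put $B_0=q_0^c$.

**Lemma 4.** *Suppose $B_k$ holds at $wy'y$ for all $y',y\in V_k$. If $k>0$, suppose also that $\mathrm{Code}_{k-1}$ and $\mathrm{Copy}_{k-1}$ hold at $w$ and at every $wy'$. Then $\mathrm{Diff}_k(w)$.*

*Proof.* For $k=0$, recall that $V_0$ is a singleton. Let $k>0$ and $s\in V_{k-1}$. At $wy'ys$, the literal $i_{k-1,1}$ is true iff $s\mathrel{\dot\in}y$. The literal $i_{k-1,2}$ is true there iff $i_{k-1,1}$ is true at $wy's$, that is, iff $s\mathrel{\dot\in}y'$. So $B_k$ makes $q_k$ true at $wy'y$ iff some $s$ separates $y$ and $y'$. ∎

Call $wu$ *near* $w$ if $u$ is over $\Gamma_0$, has height at most $d_0$, and is live at $w$. This covers $w$ itself, each $wx$ with $x\in V_0\cup\dots\cup V_K$, and each $wy'y$ with $y',y\in V_k$ and $k<K$. By (3), the formula
$$\Box F=\neg\,\mathsf P^{\Gamma_0}_{d_0}(\neg F\gtrdot t)$$
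holds at $w$ iff $F$ holds at every path near $w$.

**Lemma 5 (Soundness).** *Let $k<K$. If $\Box^{k+1}\Phi$ holds at $w$, then all tests of level $k$ pass at $w$, and $\mathrm{Copy}_k(w)$ and $\mathrm{Code}_k(w)$ hold.*

*Proof.* Use induction on $k$. At every path near $w$, the formula $\Phi$ holds, and if $k>0$ so does the conclusion for $k-1$.

Let $W$ be a candidate at $w$ of a test $\beta$ of level $k$. If $k=0$, this contradicts $A_\beta$ by Lemma 3. If $k>0$, then $A_\beta$ and Lemma 3 give $y\in V_{k-1}$ with $m_{k-1}$ true at $wWy$.

The object $W={\downarrow}W$ is $k$-regular and verifies $\mathsf O^{\Gamma_k}_{d_k}$. Both splitting tests of level $k-1$ pass at $w$. So, by Lemma 2(3), $W$ has $\Sigma_k$-facts $(uz,a)$ and $(u'z',a')$ such that $i_{k-1,1}$ is true at $wuzy$ and false at $wu'z'y$. The paths $wu$ and $wu'$ are near $w$, so $\mathrm{Code}_{k-1}$ holds at both. Hence $y$ separates $z$ and $z'$, and the trace of $W$ has at least two elements.

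Thus all tests of level $k$ pass. Lemma 2(1) gives $\mathrm{Copy}_k(w)$, Lemma 4 gives $\mathrm{Diff}_k(w)$, and then Lemma 2(2) gives $\mathrm{Code}_k(w)$. ∎

**Lemma 6 (Intended frame).** *There is a full frame in which $\Phi$ holds at every path.*

*Proof.* Make $\Lambda$ true everywhere, and define the remaining literals in the following order.

1. Make $i_{k,r}$ true at $x_1\dots x_s$ iff $s>r$ and $(x_s,e_k)\in x_{s-r}$.
2. Define $q_k$ at every path by $B_k$.
3. For $k<K-1$, make $m_k$ true exactly at the paths $wWy$ such that ${\downarrow}W$ is $(k+1)$-regular and $y\in V_k$ separates two members of its $(k+1)$-trace. The values of $m_{K-1}$ are arbitrary.
4. Make $\ell_\beta$ true exactly at the paths $wW$ with $W\in|H'_\beta|^+_w$. This is not circular, since no $H'_\beta$ mentions any of the literals $\ell_{\beta'}$.

Code and Copy hold everywhere by step 1, and Diff holds everywhere by Lemma 4. By Lemma 2, the copy and membership tests pass everywhere. The splitting tests also pass: for a pair $W,y$ marked in step 3, Code makes $i_{k,1}$ true at one of the paths $wuzy$ of Lemma 2(3), and false at another.

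It remains to check $A_\beta$. Its first conjunct holds by step 4. For the second, suppose $W$ verifies $H_\beta$ at $w$ and $\ell_\beta$ is true at $wW$. By Lemma 3, $W$ is a candidate, so its trace has two distinct elements. The level $k$ of $\beta$ is therefore positive, and some $y\in V_{k-1}$ separates the two elements. By step 3, $m_{k-1}$ is true at $wWy$. ∎

### 5.4. Completion of the proof

*Proof of the lower bound in Theorem 4.* Translate $\varphi$ into a formula $\varphi^*$ as follows. Keep the Boolean connectives, and replace $\exists x^k$ by $\langle\mathsf N_k\rangle$. Replace $x^k\in z$ by $i_{k,r}$, where the quantifier of $z$ is $r$ quantifiers above that of $x$. Put
$$\Psi=\Box^{K+n}\Phi\wedge\varphi^*.$$

Suppose $\Box^{K+n}\Phi$ holds at $\epsilon$ in a full frame. By Lemma 5, all the properties Code and Copy hold at every path of at most $n$ members of $V_0\cup\dots\cup V_K$. An atom of $\varphi^*$ is evaluated at the path $x_1\dots x_s$ of the values of the enclosing quantifiers. By $r-1$ uses of Copy and one of Code, $i_{k,r}$ is true there iff $x_s\mathrel{\dot\in}x_{s-r}$. By induction on subformulas, $\varphi^*$ holds at $\epsilon$ iff $\varphi$ is true. With Lemma 6, this gives
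$$\Psi\text{ holds at }\epsilon\text{ in some full frame}\iff\varphi\text{ is true}.\tag{4}$$

The formula $\neg\Psi$ is tame in every full frame. All its tails are disjunctive. The heads of its non-transparent chains are either free of $\neg$ or among the $H_\beta,H'_\beta$, in which negation occurs only as $\neg\neg$ before a negation-free formula.

We now remove the assumption of fullness. Let $\Delta$ consist of the literals of $\Psi$ and their complements, and let $\delta$ be the depth of $\Psi$. Put
$$\Theta=\mathsf P^\Delta_\delta\Big(\bigvee_{a\in\Lambda}a^c\Big),\qquad F_\varphi=\Theta\vee\neg\Psi.$$
Every expansion of $F_\varphi$ has the form $E_1\vee E_2$, where $E_1$ expands $\Theta$ and $E_2$ expands $\neg\Psi$. Take an arbitrary frame $\mathsf I$. The formula $\Theta$ is tame in it, since $\Theta$ has no negation and its tails are disjunctive. If $\Theta$ holds at $\epsilon$, then $E_1\vee E_2$ is true by Lemma 1.

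Suppose instead that $\Theta$ does not hold at $\epsilon$. By (3), every literal of $\Lambda$ is then true at every path that is live at $\epsilon$, is over $\Delta$, and has height at most $\delta$. Let $\mathsf I'$ be the full frame obtained from $\mathsf I$ by making $\Lambda$ true everywhere.

Every fact $(u,a)$ over $\Delta$ of height at most $\delta$ has the same value at $\epsilon$ in both frames. This follows by induction on the size of the fact. Liveness of $u=S_1\dots S_r$ is the truth of the smaller facts $S_1\dots S_{j-1}\cdot g$ with $g\in S_j$, and at a live $u$ the two frames agree.

No rule increases depth, so every fact of $E_2$ is of this kind. By Lemma 1, $E_1\vee E_2$ is therefore true in $\mathsf I$ iff $\neg\Psi$ holds at $\epsilon$ in $\mathsf I'$.

In both cases the value does not depend on the expansion, so $F_\varphi$ is unambiguous. Since $\Theta$ fails in every full frame, (4) shows that $F_\varphi$ is valid, in any of the three senses, iff $\varphi$ is false.

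Finally, we bound the size. The formula $\mathsf P^\Gamma_d(D)$ consists of $d+1$ copies of $D$ and $O(2^d|\Gamma|)$ other symbols, and its depth exceeds that of $D$ by at most $d$. The numbers $d_0$ and $\delta$, and the numbers of tests and literals, are polynomial in $K$, $n$ and the length of $\varphi$. So $\varphi\mapsto F_{\neg\varphi}$ is an elementary reduction from truth of typed sentences. ∎

It follows that recognising the formulas for which the normalisation claim of [2] holds is equally hard.

**Corollary 1.** *Deciding whether a formula of the unsynchronised logic is unambiguous is TOWER-complete.*

*Proof.* For membership, enumerate and compare all expansions as in Section 4.2. For hardness, let $Z$ be the formula of Proposition 1, written with fresh literals. If $F_\varphi$ is valid, then every expansion of $F_\varphi\vee Z$ is valid. Otherwise, take a frame that falsifies $F_\varphi$, and set the fresh literals as in Proposition 1. Two expansions of $F_\varphi\vee Z$ then disagree. ∎

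## 6. Conclusion

With synchronisation, gradual logic has the complexity of propositional logic. Without it, and with the rules read as in Section 3.1, it has the complexity of the theory of finite types, whichever reduction order is chosen. I close with the connections to earlier work.

### 6.1. Connection to truthmaker semantics

The clauses for $\wedge$ and $\vee$ in Definition 3 are the inclusive clauses of Fine's exact semantics [8], which goes back to van Fraassen [9]. There, double negation leaves verifiers unchanged. Here Arisaka's rules make it add presuppositions, and Lemma 3 depends on that difference.

### 6.2. Connection to modal and temporal logics

Theorem 3 reads $H\gtrdot T$ as "$H$, and next $T$". It then uses the familiar treatment of temporal logic with only the next operator (cf. [5]). The proof of Theorem 1 is an instance of the standard method of monotone interpretations [4].

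Comparing objects of one level through those of the level below is Stockmeyer's idea [14]. Bednarczyk and Demri [6] use it for modal logics with propositional quantifiers. Gradual logic has no such quantifiers, and the families of objects that its formulas name are closed under union. The tests of Section 5 are the additional device needed to select a single object under that constraint.
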